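# The Price of Coherence for Bayesian Updating with Misspecified Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parametric model is misspecified, one may keep its ordinary posterior for the parameter and learn the discrepancy nonparametrically. We ask whether this update can agree asymptotically with Bayes theorem under some joint prior, and we determine what agreement costs. We consider a smooth family on a compact interval with a compact parameter set, and positive sampling densities with a unique, interior and nondegenerate Kullback–Leibler minimizer. Suppose first that the prior identifies the parameter with this minimizer. On a class of Hölder-$1/2$ densities in which the information identity fails somewhere, agreement is compatible with Hellinger contraction of radius $\epsilon_n$ if and only if $n^{1/4}\epsilon_n\to\infty$. If the parameter is unconstrained, and the parametric posterior is overconfident at some Lipschitz density, the condition on the Lipschitz class is $n^{1/3}\epsilon_n\to\infty$. Necessity holds for all priors, including priors that depend on $n$. Sufficiency is obtained with a fixed prior on densities with zeros and narrow spikes.

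**Keywords:** Bayesian nonparametrics, Bernstein–von Mises theorem, Cut posterior, Kullback–Leibler divergence, Posterior contraction, Sandwich covariance

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f_0$ on $I=[0,1]$, and let $\{f_\theta,\ \theta\in\Theta\}$ be a parametric family which need not contain $f_0$. The objects of interest are the best parameter value and the correction function,
$$\theta_0=\arg\max_{\theta\in\Theta}\int f_0\log f_\theta,\qquad C_0=f_0/f_{\theta_0}.$$
De Blasi and Walker (2013) estimate them through the model
$$f_{\theta,W}(x)=\frac{f_\theta(x)W(x)}{\int f_\theta(s)W(s)\,\mathrm ds},\qquad W\ge0.\tag{1}$$
They update $\theta$ by the parametric posterior
$$\pi(\theta|X)\propto\pi(\theta)\prod_{i=1}^nf_\theta(X_i),\tag{2}$$
and $W$ by its conditional posterior given $\theta$. They prove $L_1$-consistency at $C_0$, and argue that the procedure is coherent and that the formal posterior of (1) has to be avoided.

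This raises a basic question. Could a Bayesian who learns $f_0$ hold the beliefs (2) about $\theta$? That is, does some prior on $(\theta,W)$ have a formal posterior which recovers the discrepancy and whose $\theta$-marginal merges with (2)?

We show that the answer depends on the speed at which the discrepancy is learned, and we find the exact thresholds. Let $V$ be the variance of the score at $\theta_0$, and $H$ the expected negative Hessian of $\log f_\theta$. The asymptotic covariance of (2) is $H^{-1}/n$, while that of the maximum likelihood estimator is $\Sigma/n$ with $\Sigma=H^{-1}VH^{-1}$. Under the regularity conditions of Section 2, and with $\epsilon_n$ the Hellinger contraction radius, the results are as follows.

* Suppose the prior makes $\theta$ the Kullback–Leibler minimizer of $f_{\theta,W}$. On a class of Hölder-$1/2$ densities containing one with $V\ne H$, merging is possible if and only if $n^{1/4}\epsilon_n\to\infty$.
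* Suppose the prior is arbitrary. On the class of Lipschitz densities, provided $H-V$ has a negative eigenvalue at one of them, merging is possible if and only if $n^{1/3}\epsilon_n\to\infty$.

Necessity comes from two results on arbitrary priors. The first says that, under contraction of radius $o(n^{-1/4})$, any nonrandom limit of the centered and scaled posterior of the Kullback–Leibler minimizer is normal with covariance $\Sigma$. The second is an information inequality for normal posterior limits, valid under contraction of radius $O(n^{-1/3})$ along a segment of densities. The thresholds depend on the metric. For Hölder smoothness $\alpha\ge1/2$, our prior for the first problem estimates $C_0$ in $L_1$ at the usual rate $n^{-\alpha/(2\alpha+1)}$, up to an arbitrarily slowly growing factor.

The update of De Blasi and Walker (2013) is a modular, or cut, posterior; see Liu et al. (2009), Plummer (2015) and Pompe and Jacob (2021). The limit of (2) and its lack of calibration are studied by Kleijn and van der Vaart (2012) and Müller (2013). Bissiri et al. (2016) justify updates of this type by axioms on losses. McAlinn and Takanashi (2026) characterize the loss-based updates which are exactly the posterior of some likelihood. Update (2) passes their test trivially, since the likelihood is not asked to describe the data. With a mixture of Dirichlet processes centered at $f_\theta$, the posterior of $\theta$ given distinct observations is exactly (2) (Antoniak 1974). That prior sits on discrete distributions, however, and gives no correction function.

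Semiparametric Bernstein–von Mises theorems give conditions under which the efficient covariance appears; see Bickel and Kleijn (2012), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015) and Rosa (2026). The closest to our Theorem 2 is Theorem 2.1 of Castillo and Rousseau (2015). It obtains a possibly biased normal limit from a condition on the behavior of the prior under shifts. We assume instead that a limit exists, and identify it with no such condition.

Section 2 formulates the problem and disposes of exact agreement. Section 3 constructs the priors. Section 4 contains the asymptotic results, ending with the main theorem, and Section 5 concludes.

## 2 Posterior Updating

Let $\mathbb F$ be the space of densities on $I$. A prior on $(\theta,W)$ induces a prior on the pair $(\theta,f)$, where $f=f_{\theta,W}$. Every prior on $\Theta\times\mathbb F$ arises in this way, by taking $W=f/f_\theta$. We therefore work with priors $\Pi_n$ on $\Theta\times\mathbb F$, and write $C=f/f_\theta$. The formal posterior is
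$$\Pi_n(\mathrm d\theta,\mathrm df|X)\propto\prod_{i=1}^nf(X_i)\,\Pi_n(\mathrm d\theta,\mathrm df),$$
taken to be the zero measure if it cannot be normalized.

We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$, $F_0\varphi=\int\varphi f_0$ and $\ell_\theta=\log f_\theta$. Dots on $\ell_\theta$ denote derivatives in $\theta$. The following assumptions are in force throughout.

A1) $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $\ell_\theta(x)$ and its $\theta$-derivatives up to order three are jointly continuous, for $x\in I$ and $\theta$ in a neighborhood of $\Theta$.

A2) $\int f_\theta\dot\ell_\theta\dot\ell_\theta^T$ is nonsingular for every $\theta\in\Theta$.

A3) $\pi$ is continuous and positive on $\Theta$.

Call $f_0$ *regular* if it is continuous and positive, $\theta_0$ is unique and interior, and $H=-F_0\ddot\ell_{\theta_0}$ is positive definite. For such $f_0$ put
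$$V=F_0\dot\ell_{\theta_0}\dot\ell_{\theta_0}^T,\qquad\psi=H^{-1}\dot\ell_{\theta_0},\qquad\Sigma=F_0\psi\psi^T.$$
The matrices $V$ and $\Sigma$ are positive definite by A2).

The maps $\theta\mapsto\int f\ell_\theta$ and $\theta\mapsto F_0\ell_\theta$ differ, together with three derivatives, by $O(\|f-f_0\|_1)$. Hence, for $\|f-f_0\|_1$ small, the first map has a unique maximizer $\theta(f)$, which is its only stationary point in a fixed neighborhood of $\theta_0$. Expanding the score equation gives
$$\theta(f)=\theta_0+\int\psi f+O(\|f-f_0\|_1^2).\tag{3}$$
We also use two standard facts about the maximum likelihood estimator $\hat\theta_n$ under a regular $f_0$:
$$\hat\theta_n=\theta_0+\frac1n\sum_{i=1}^n\psi(X_i)+o_P(n^{-1/2}),\qquad\big\|\pi(\cdot|X)-N(\hat\theta_n,H^{-1}/n)\big\|_{TV}=o_P(1).\tag{4}$$
See van der Vaart (1998, Theorem 5.23) and Kleijn and van der Vaart (2012, Sections 2 and 3).

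We say that the priors $\Pi_n$

* *reproduce* (2) at $f_0$ if $\|\Pi_n(\theta\in\cdot\,|X)-\pi(\cdot|X)\|_{TV}\to0$ in $F_0^n$-probability;
* *contract with radius* $\epsilon_n$ at $f_0$ if $\Pi_n\{h(f,f_0)\le\epsilon_n|X\}\to1$ in $F_0^n$-probability;
* are *anchored* if, with prior probability one, $\theta$ maximizes $\theta'\mapsto\int f\ell_{\theta'}$ over $\Theta$.

The formal posterior and the update of De Blasi and Walker (2013) share the conditional distribution of $W$ given $\theta$. So the two merge in total variation precisely when (2) is reproduced. Anchoring says that $\theta$ has, under the prior, the meaning it is supposed to have. No diverging multiplier is implicit in the definition of the radius. Up to $O(\|\theta-\theta_0\|)$, the distance $h(f,f_0)$ is the $L_2(f_{\theta_0})$ distance between $\sqrt C$ and $\sqrt{C_0}$.

The next result shows why agreement must be understood asymptotically. It rests on a normalization argument, as does Corollary 1 of McAlinn and Takanashi (2026).

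**Proposition 1.** *Let $\Pi$ have $\theta$-marginal $\pi$, and suppose that its posterior for $\theta$ equals (2) almost surely for $n=1$ and $n=2$. If $f_0$ is regular with $V\neq H$, then some neighborhood of $(\theta_0,f_0)$ in $\Theta\times L_1$ has prior probability zero.*

*Proof.* Let $m_\theta(x)=\mathbb E[\prod_if(x_i)|\theta]$. By hypothesis $m_\theta(x)=c(x)\prod_if_\theta(x_i)$ almost everywhere, for some function $c$. For almost all $(\theta,\theta')$ and $n=1,2$ it follows that
$$\mathbb E\Big[\Big(\int ff_{\theta'}/f_\theta\Big)^n\Big|\,\theta\Big]=\int m_\theta(x)\prod_i\frac{f_{\theta'}(x_i)}{f_\theta(x_i)}\,\mathrm dx=\int m_{\theta'}=1.$$
So $\int ff_{\theta'}/f_\theta$ has conditional mean one and variance zero. By Fubini's theorem and continuity, it almost surely equals one for all $\theta'$. Differentiating twice at $\theta'=\theta$ gives $\int f(\ddot\ell_\theta+\dot\ell_\theta\dot\ell_\theta^T)=0$ almost surely. The left side is continuous in $(\theta,f)$ and equals $V-H$ at $(\theta_0,f_0)$. □

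## 3 Construction of the Prior

The formal posterior of $\theta$ given $W$ differs from (2) because of the normalizing constant in (1). If $\theta$ is confined to a small ball around a good pilot value, this constant varies very little. Its variation can then be absorbed by spikes too narrow to contain an observation. The difficulty is that a prior cannot use a pilot value computed from the data.

We make Bayes theorem compute it. Each candidate density vanishes on a small set, and is eliminated when an observation falls there. With rapidly decreasing weights the posterior selects the first surviving candidate, and the position of that candidate encodes sample averages. Priors with zeros and rapidly decreasing weights are familiar from inconsistency examples going back to Freedman (1963). The encoding is related to probabilistic counting (Flajolet and Martin 1985), and the pilot is a statistical query algorithm in the sense of Kearns (1998).

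We treat two cases together. In Case I, which gives an anchored prior, $\gamma=1/4$ and $\alpha\ge1/2$. In Case II, $\gamma=1/3$ and $\alpha=1$. We write $\mathcal C^\alpha$ for the Hölder space, with $\mathcal C^1$ the Lipschitz functions.

The prior is a mixture over levels $k\ge k_0$, with $k_0$ large. Fix $\omega_k\to\infty$ with $1\le\omega_k\le k$. At level $k$ write $N=2^k$, $\omega=\omega_k$ and
$$\eta=\omega^2N^{-2\gamma},\qquad\zeta=\omega N^{-\alpha/(2\alpha+1)},\qquad\delta=\begin{cases}\eta&\text{in Case I,}\\ \sqrt\eta&\text{in Case II.}\end{cases}$$
In both cases
$$\delta^2\le\eta,\qquad\zeta^2\le\eta,\qquad(N\eta)^{-1}+N^{-1/2}=o(\delta).\tag{5}$$

**1. Holes and queries.** Split $I$ into $L\ge N^4$ equal cells. Take $L$ so large that $\ell_\theta$, $\dot\ell_\theta$ and $\ddot\ell_\theta$ oscillate by at most $1/N$ on each cell, for every $\theta$. Let $\bar x$ be the left endpoint of the cell containing $x$, and let $u(x)=L(x-\bar x)$. Let $\xi_1,\xi_2,\ldots$ be Borel functions on $[0,1)$ that are independent and uniform under Lebesgue measure.

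For $\chi:I\to[0,1]$ and $s>0$, a *hole* of type $(\chi,s)$ is a set
$$\{x:\ \xi_j(u(x))>\mathrm e^{-s\chi(\bar x)}\}.$$
Every hole uses a different index $j$. A hole occupies at most a fraction $s$ of each cell. A *query* is a finite list of holes of one type. Its *answer* is the position $J$ of the first hole in the list that contains no observation, if there is one.

**2. The pilot value.** The first query, called the root, has type $(1,\eta)$ and length $\lceil\mathrm e^{\eta N}\rceil$. From its answer $J_0$ form $\hat n=\eta^{-1}\log J_0$. Each later query of type $(\chi,s)$ has length $\lceil\mathrm e^{3sN}\rceil$. Its answer gives the estimate $(\log J)/(s\hat n)$ of $F_0\chi$, set to zero if $\hat n=0$. After a fixed affine rescaling into $[0,1]$, we can take for $\chi$ the function $\ell_\theta$ or any entry of $\dot\ell_\theta$ or $\ddot\ell_\theta$.

Put $b=1/(13d)$. First, using $s=N^{-3/4}$, estimate $F_0\ell_\theta$ on an $N^{-b}$-net of $\Theta$ with $O(N^{1/13})$ points, and select a point with the largest estimate. Next take $\lceil\log_2(1/b)\rceil$ Newton steps, estimating the gradient and Hessian by queries with $s=\eta$. Each iterate is projected on $\Theta$, and a step is skipped if the estimated Hessian is singular. Finally, round the result to a fixed $N^{-1}$-net of $\Theta$ with $O(N^d)$ points. Call the outcome $\theta^*$.

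A *leaf* is any complete sequence of possible answers to this procedure. Leaves are defined without reference to data, and each level has finitely many. A leaf determines $\theta^*$ and one hole from each query made. Let $\mathcal O$ be the union of these holes. Since $N^{1/13-3/4}\le N^{-2/3}\le\eta$, the set $\mathcal O$ occupies a fraction $O(\eta)$ of each cell.

**3. The densities.** Let $\mathcal H(\theta^*)$ be the set of densities $g$ with
$$\|\log g\|_{\mathcal C^\alpha}\le\omega,\qquad\Big\|\int g\,\dot\ell_{\theta^*}\Big\|\le\delta.$$
Let $\mathcal N(\theta^*)$ be a maximal subset that is $\zeta$-separated in the distance $\|\log g-\log g'\|_\infty$. A ball of radius $\omega$ in $\mathcal C^\alpha$ has sup-norm entropy $O((\omega/\zeta)^{1/\alpha})$ at scale $\zeta$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence
$$|\mathcal N(\theta^*)|\le\exp\{o(N\zeta^2)\}.\tag{6}$$
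Put $D=\{x:u(x)<N^{-3}\}$. Given a leaf, $g\in\mathcal N(\theta^*)$ and $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\delta$, define
$$f=v+N^3\mathbf 1_Df_\theta\,(a_0+a^T\dot\ell_\theta),\qquad v=(1-\omega\eta)\,g\,\frac{f_\theta}{f_{\theta^*}}\,\mathbf 1_{\mathcal O^c}.\tag{7}$$
In Case I, $(a_0,a)$ solves $\int f=1$ and $\int f\dot\ell_\theta=0$. In Case II, $a=0$ and $a_0$ solves $\int f=1$.

We check that $f$ is a density. By Taylor's theorem and the definition of $\mathcal H(\theta^*)$, we have $\int gf_\theta/f_{\theta^*}=1+O(\delta^2)$. Since $g$ varies by at most a factor two on a cell, $\int_{\mathcal O}g=O(\eta)$. Thus $1-\int v=\omega\eta+O(\eta)$. In Case I we also have $\int v\dot\ell_\theta=O(\delta+\eta)=O(\eta)$.

The Gram matrix of $(1,\dot\ell_\theta)$ for the weight $N^3\mathbf 1_Df_\theta$ converges, uniformly in $\theta$, to $\mathrm{diag}(1,\int f_\theta\dot\ell_\theta\dot\ell_\theta^T)$. By A2), $(a_0,a)=\omega\eta\{(1,0)+o(1)\}$ as $k\to\infty$, uniformly over leaves, $g$ and $\theta$. So $f\ge0$ when $k_0$ is large, and
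$$\|f-gf_\theta/f_{\theta^*}\|_1=O(\omega\eta).\tag{8}$$

**4. The weights.** Number the leaves $j=1,2,\ldots$ by increasing level, and lexicographically within a level. Let $Q_j$ be the law of $(\theta,f)$ when $\theta$ is drawn from $\pi$ conditioned on $\|\theta-\theta^*\|\le\delta$, and $g$ is independently uniform on $\mathcal N(\theta^*)$. Put $Q_j=0$ if $\mathcal N(\theta^*)$ is empty.

Choose nondecreasing numbers $R_j\ge2$ such that all densities of leaf $j$ are at most $R_j$, and at least $1/R_j$ outside $\mathcal O$. The prior is
$$\Pi\propto\sum_jw_jQ_j,\qquad w_j=\prod_{i\le j}R_i^{-3i}.\tag{9}$$
In Case I we finally condition $\Pi$ on the closed set $\mathcal A$ of pairs $(\theta,f)$ for which $\theta$ maximizes $\theta'\mapsto\int f\ell_{\theta'}$.

## 4 Asymptotics

We first establish what these priors achieve.

**Theorem 1.** *Assume A1)–A3) and let $M_n\to\infty$.*

*(i) For each $\alpha\ge1/2$ there is an anchored prior, not depending on $n$, which at every regular $f_0\in\mathcal C^\alpha$ reproduces (2), contracts with radius $M_nn^{-1/4}$, and satisfies*
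$$\Pi\big\{\|C-C_0\|_1\le M_nn^{-\alpha/(2\alpha+1)}\,\big|\,X\big\}\to1\quad\text{in probability.}$$

*(ii) There is a prior, not depending on $n$, which at every regular Lipschitz $f_0$ reproduces (2) and contracts with radius $M_nn^{-1/3}$.*

*Proof.* Use Cases I and II respectively, with $\omega_k^3=o(\inf_{n\ge N/4}M_n)$. We study (9), and return to the conditioning on $\mathcal A$ at the end. Call a level *current* if $n/2<N\le4n$. There are three current levels.

*The pilot is accurate.* Fix a current level. Replacing $f_0$ by its cell averages changes the law of the sample by $O(nL^{-1/2})=o(1)$ in total variation. After this replacement the $u(X_i)$ are independent, uniform, and independent of the $\bar X_i$. Given the $\bar X_i$, distinct holes are therefore empty independently, and a hole of type $(\chi,s)$ is empty with probability $\exp\{-s\sum_i\chi(\bar X_i)\}$.

Given also the earlier answers, the answer to a query is thus a geometric variable, unless that variable exceeds the length of the list. A union bound for the lower tail and Markov's inequality for the upper tail give
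$$P\Big\{J\text{ exists and }\Big|\log J-s\sum_i\chi(\bar X_i)\Big|>y\Big\}\le2\mathrm e^{-y}.\tag{10}$$
Likewise, a list of length at least $\mathrm e^{sn+y}$ has no answer with probability at most $\mathrm e^{-y}$. Since $sN\ge N^{1/4}$, with probability tending to one all queries following an answered root are answered. The root itself is answered with probability tending to one at the highest current level, where $N>2n$.

On the event that the root is answered, (10) gives $\hat n=n+O_P(1/\eta)$. The queried functions are Lipschitz in $\theta$, so their sample averages are uniformly within $O_P(n^{-1/2})$ of their means (van der Vaart 1998, Example 19.7).

Taking $y=\log N$ in (10), the estimates on the initial net have uniform error $O_P(N^{-1/4}\log N)=o_P(N^{-2b})$. By regularity, $F_0\ell_{\theta_0}-F_0\ell_\theta$ lies between two positive multiples of $\|\theta-\theta_0\|^2$. The selected point is therefore within $O_P(N^{-b})$ of $\theta_0$.

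The Newton stage makes a bounded number of queries, each with error $O_P((N\eta)^{-1}+N^{-1/2})=o_P(\delta)$, by (5). A step turns an error $x=o_P(1)$ into $O_P(x^2)+o_P(\delta)$. Hence
$$\|\theta^*-\theta_0\|=O_P(N^{-1})+o_P(\delta)=o_P(\delta).\tag{11}$$

*The posterior selects one leaf.* The densities of a leaf vanish on $\mathcal O\setminus D$. A root hole with $D$ removed occupies a fraction at least $1-\mathrm e^{-\eta}-N^{-3}$ of every cell. Its $F_0$-probability is therefore positive for $k\ge k_0$, and at least $3\eta/4$ for all large $k$.

At such a level with $N\le n/2$, the probability that one of these sets is empty is at most
$$2\mathrm e^{\eta N-3\eta n/4}\le2\exp(-n^{1/3}/4).$$
There are at most $\log_2n$ such levels, and the finitely many remaining low levels are eventually eliminated. So, with probability tending to one, all leaves with $N\le n/2$ have zero likelihood.

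With probability tending to one, no observation lies in the set $D$ of a current level. Let $j$ be the leaf given by the actual answers at the lowest current level whose root is answered. Every earlier leaf of a current level has an observation in one of its holes, and so has zero likelihood. By (11) and $\omega\to\infty$, we have $f_0\in\mathcal H(\theta^*)$ with probability tending to one, so $Q_j\ne0$.

Leaf $j$ contributes at least $w_jR_j^{-n}$ to the marginal likelihood. For large $n$ we have $j\ge n$, since the preceding level has at least $\exp\{(n/4)^{1/3}\}$ leaves. A leaf $i>j$ therefore contributes at most
$$w_iR_i^n\le w_jR_i^{-2i}\le2^{-i}w_jR_j^{-n}.$$
Thus the posterior probability of leaf $j$ tends to one.

*The posterior within the leaf.* No observation lies in $\mathcal O\cup D$, so the likelihood of (7) is
$$(1-\omega\eta)^n\prod_i\frac{g(X_i)}{f_{\theta^*}(X_i)}\ \prod_if_\theta(X_i).$$
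Within leaf $j$, the posterior of $\theta$ is therefore exactly (2) conditioned on $\|\theta-\theta^*\|\le\delta$. By (4), (5) and (11), this ball has probability tending to one under (2). Hence (2) is reproduced.

The posterior of $g$ is proportional to $\prod_ig(X_i)$ on $\mathcal N(\theta^*)$. Fix a value of $\theta^*$ with $f_0\in\mathcal H(\theta^*)$, and take $g^*\in\mathcal N(\theta^*)$ with $\|\log(g^*/f_0)\|_\infty\le\zeta$. Then $F_0\log(f_0/g^*)\le\zeta^2$. By Hoeffding's inequality, $\prod_i(g^*/f_0)(X_i)\ge\mathrm e^{-2n\zeta^2}$ except with probability at most $\mathrm e^{-n\zeta^2/2}$. Moreover
$$\mathbb E\sum_{g\in\mathcal N(\theta^*):\,h(g,f_0)>3\zeta}\ \prod_i(g/f_0)^{1/2}(X_i)\le|\mathcal N(\theta^*)|\,\mathrm e^{-9n\zeta^2/2}.$$
By (6) and Markov's inequality, this sum is at most $\mathrm e^{-2n\zeta^2}$ except with probability at most $\mathrm e^{-n\zeta^2}$. The corresponding sum of likelihood ratios is then at most $\mathrm e^{-4n\zeta^2}$. A union bound over the $O(N^d)$ values of $\theta^*$ shows that the posterior concentrates on $h(g,f_0)\le3\zeta$.

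On this set, (5) and (8) give
$$h(f,f_0)=O(\sqrt{\omega\eta}),\qquad\|C-C_0\|_1=O(\omega\eta+\delta+\zeta).$$
The stated rates follow from the choice of $\omega$.

In Case I the posterior concentrates on pairs with $f$ close to $f_0$, $\theta$ close to $\theta_0$ and $\int f\dot\ell_\theta=0$. As noted before (3), these pairs have $\theta=\theta(f)$. Hence $\Pi(\mathcal A|X)\to1$. In particular $\Pi(\mathcal A)>0$, and conditioning on $\mathcal A$ changes the posterior by $o_P(1)$ in total variation. □

**Remark 1.** *If $\theta\mapsto f_\theta$ is one-to-one, the prior can also be given $\theta$-marginal $\pi$. Enlarge $R_j$ so that it exceeds $1/\pi\{\|\theta-\theta^*\|\le\delta\}$. The marginal density of $\theta$ is then at most $c\pi$ for some $c\ge1$. Give $\Pi$ weight $1/c$, and complete the marginal to $\pi$ using the densities (7) with $v=0$, at one fixed large level. These vanish outside $D$ and are eventually eliminated. In Case I they are anchored, because $\theta'\mapsto\int f\ell_{\theta'}$ is stationary at $\theta$ and uniformly close, with two derivatives, to $\theta'\mapsto\int f_\theta\ell_{\theta'}$.* □

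We turn to results valid for all priors. For a normal location model, shifting the observation tilts the posterior exponentially, whatever the prior. This is the mechanism behind Tweedie's formula (Efron 2011). We obtain a nonparametric substitute by redrawing a small fraction of the sample.

Let $q$ be a positive density and $g$ a density with $|g/q-1|\le1/2$. Mark each index $i\le n$ independently with probability $p$. Draw the unmarked observations from $q$ and the marked ones from $g$, so that the sample is i.i.d. from $(1-p)q+pg$. Let $m$ be the number of marks, and $\mathcal U$ the $\sigma$-field generated by the marks and the unmarked observations. The same marks and unmarked observations are used for every $g$.

For $r\le1/4$ let $\mathcal B=\{(\theta,f):h(f,q)\le r\}$, and define the $\mathcal U$-measurable probability measure
$$\Lambda_g(\mathrm d\theta,\mathrm df)\propto\mathbf 1_{\mathcal B}\,\Big(\int gf/q\Big)^m\prod_{i\text{ unmarked}}f(X_i)\ \Pi_n(\mathrm d\theta,\mathrm df).\tag{12}$$
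We set $\Lambda_g=0$ if the right side is null. This cannot happen when $\Pi_n(\mathcal B|X)>0$.

**Lemma 1.** *(i) Let $c>0$. Let the sets $B,B'\subset\mathcal B$ and the numbers $\beta,\beta'\ge0$ be $\mathcal U$-measurable. Then*
$$P\big\{\beta'\Lambda_g(B)>32\mathrm e^{8c}\beta\Lambda_g(B'),\ mr^2\le c\big\}\le8\mathrm e^{4c}\,P\big\{\Pi_n(B|X)>\beta\ \text{ or }\ \Pi_n(B'|X)<\beta'\big\}.$$

*(ii) When $\Lambda_g\neq0$, $\ \mathbb E\big[\|\Pi_n(\cdot\,|\mathcal B,X)-\Lambda_g\|_{TV}\,\big|\,\mathcal U\big]\le4\sqrt{mr^2}$.*

*Proof.* We argue conditionally on $\mathcal U$. Put $e_f=\int gf/q\ge1/2$ and
$$G_f=e_f^{-m}\prod_{i\text{ marked}}(f/q)(X_i),\qquad Z(B)=\int_BG_f\,\mathrm d\Lambda_g.$$
Then $\mathbb EG_f=1$, and on $\mathcal B$ the posterior is proportional to $Z$.

For $h(f,q)\le r$, the variance of $\sqrt{f/q}$ under $g$ is at most $\int g(\sqrt{f/q}-1)^2\le3r^2/2$. Hence $(\int g\sqrt{f/q})^2\ge e_f(1-3r^2)$, and
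$$\big(\mathbb E\sqrt{G_f}\big)^2\ge(1-3r^2)^m\ge\mathrm e^{-4mr^2}.\tag{13}$$

For (i), work on the event on the left side, where necessarily $\Lambda_g(B)>0$. Put $\rho=\mathrm e^{-4c}$. By Jensen's inequality and (13), $\sqrt{Z(B)/\Lambda_g(B)}$ has mean at least $\sqrt\rho$. Its second moment is one. The Paley–Zygmund inequality gives $Z(B)\ge\rho\Lambda_g(B)/4$ with probability at least $\rho/4$. Markov's inequality gives $Z(B')\le8\Lambda_g(B')/\rho$ with probability at least $1-\rho/8$.

So, with conditional probability at least $\rho/8$,
$$\Pi_n(B|X)\,\Lambda_g(B')\ge\frac{\rho^2}{32}\,\Pi_n(B'|X)\,\Lambda_g(B).$$
This forces $\Pi_n(B|X)>\beta$ or $\Pi_n(B'|X)<\beta'$. Taking expectations proves (i).

For (ii), the distance is at most $\int|G_f-1|\,\mathrm d\Lambda_g$. By the Cauchy–Schwarz inequality, $\mathbb E|G_f-1|\le2\{1-(\mathbb E\sqrt{G_f})^2\}^{1/2}$, and (13) completes the proof. □

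**Theorem 2.** *Assume A1)–A2). Let $f_0$ be regular, and let $\Pi_n$ be anchored priors which contract with radius $\epsilon_n$ at $f_0$. Suppose that, for some nonrandom $b_n\in\mathbb R^d$, the posterior law of $\sqrt n(\theta-\hat\theta_n)-b_n$ converges weakly, in $F_0^n$-probability, to a nonrandom probability measure $\nu$.*

*(i) If $\epsilon_n=O(n^{-1/4})$ and $\nu$ is normal with nonsingular covariance $S$, then $S=\Sigma$.*

*(ii) If $\epsilon_n=o(n^{-1/4})$, then $\nu$ is necessarily normal with covariance $\Sigma$.*

*Proof.* Take $q=f_0$, $p=n^{-1/2}$, $r=\epsilon_n$ and $g=f_0(1+a^T\psi)$, where $a\in\mathbb R^d$ is small. Write $\Lambda_a$ for $\Lambda_g$. The sample has density $f_0(1+a^T\psi/\sqrt n)$. Its likelihood ratio with respect to $F_0^n$ has bounded second moment, so the hypotheses and (4) remain valid by contiguity. Also $m/\sqrt n\to1$ in probability.

Consider the $\mathcal U$-measurable function of $\theta$
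$$z=\sqrt n(\theta-\theta_0)-n^{-1/2}\sum_{i\text{ unmarked}}\psi(X_i)-b_n.$$
Since $n^{-1/2}\sum_{i\text{ marked}}\psi(X_i)\to\Sigma a$ in probability, (4) shows that the posterior law of $z$ converges to $\nu_a=\nu(\cdot-\Sigma a)$.

On $\mathcal B$, anchoring and (3) give $\int\psi f=\theta-\theta_0+O(r^2)$, and $\int\psi f=O(r)$. Since $\int gf/q=1+a^T\int\psi f$, we get from (12)
$$\frac{\mathrm d\Lambda_a}{\mathrm d\Lambda_0}=c_n\exp\Big\{\frac m{\sqrt n}\,a^Tz+O(mr^2)\Big\}\tag{14}$$
uniformly on $\mathcal B$, where $c_n>0$ is $\mathcal U$-measurable.

(i) Here $mr^2$ is bounded by a constant with probability tending to one. Let $E$ be the unit ball of $\mathbb R^d$, fix $w\in\mathbb R^d$, and put $B_w=\mathcal B\cap\{z\in w+E\}$. Apply Lemma 1(i) to $B_w$ and $B_0$ in both orders. With probability tending to one,
$$\Big|\log\frac{\Lambda_a(B_w)}{\Lambda_a(B_0)}-\log\frac{\nu_a(w+E)}{\nu_a(E)}\Big|\le A,$$
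where $A$ does not depend on $w$. The same holds with $a=0$. Subtracting the two relations and using (14), we find that
$$\sup_w\Big|\log\frac{\nu_a(w+E)}{\nu(w+E)}-a^Tw\Big|<\infty.$$
But $\log(\mathrm d\nu_a/\mathrm d\nu)(z)=z^TS^{-1}\Sigma a+\text{constant}$. Hence $S^{-1}\Sigma a=a$ for all small $a$, and $S=\Sigma$.

(ii) Now $mr^2\to0$ in probability. By Lemma 1(ii), the laws of $z$ under $\Lambda_a$ and $\Lambda_0$ converge to $\nu_a$ and $\nu$. For continuous $\chi$ with compact support, (14) gives
$$\int\chi\,\mathrm d\nu_a+o_P(1)=c_n\Big\{\int\chi(z)\,\mathrm e^{a^Tz}\,\nu(\mathrm dz)+o_P(1)\Big\}.$$
Choosing $\chi$ so that both integrals are positive shows that $c_n$ converges to a constant $c(a)\in(0,\infty)$. Therefore $\nu_a(\mathrm dz)=c(a)\mathrm e^{a^Tz}\nu(\mathrm dz)$ for all small $a$.

The cumulant generating function of $\nu$ is thus finite near zero. Its gradient at $a$ is the mean of $\nu_a$, which is the mean of $\nu$ plus $\Sigma a$. So $\nu$ is normal with covariance $\Sigma$. □

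Without anchoring, $\theta$ need not appear in (14). We compare instead the speed at which its posterior moves with the speed at which the whole posterior can move. This requires a range of sampling densities wider than the contraction radius. Redrawing a fraction $p$ of the sample covers a range of order $p$, and Lemma 1 is effective while $np^3$ is bounded. This is the source of the exponent $1/3$.

**Theorem 3.** *Assume A1)–A2). Let $f_0$ be regular, let $\varphi$ be continuous with $F_0\varphi=0$, and put $q_t=f_0(1+t\varphi)$. Let $\Pi_n$ be arbitrary priors and $M<\infty$. Suppose that, for every $t$ in some interval $[0,\tau]$, under sampling from $q_t$, the priors contract with radius $Mn^{-1/3}$ and the posterior law of $\sqrt n(\theta-\hat\theta_n)$ converges weakly in probability to $N(0,S_t)$. Suppose that $S_t$ is nonsingular and continuous in $t$. Then*
$$F_0(\psi\varphi)^T\,S_0^{-1}\,F_0(\psi\varphi)\le F_0\varphi^2.\tag{15}$$

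*Proof.* By homogeneity we may assume $\|\varphi\|_\infty\le1/4$. We may also shrink $\tau\le1$, so that each $q_t$ is regular, with influence function $\psi_t$ depending continuously on $t$ in the sup norm. By the implicit function theorem $t\mapsto\theta(q_t)$ has a continuous derivative $\dot\theta_t$, and $\dot\theta_0=F_0(\psi\varphi)$. Denote the left side of (15) by $\lambda$, and put $i_t=F_0\{\varphi^2/(1+t\varphi)\}$.

Fix $K\ge M$ and $y>0$. The Hellinger affinity between $N(0,S_0)$ and $N(y\dot\theta_0,S_0)$ is $\mathrm e^{-y^2\lambda/8}$. We can therefore choose a finite partition of $\mathbb R^d$ into rectangles $E_l$, and shrink $\tau$ again, so that for all $t\le\tau$
$$\sum_l\big\{N(0,S_t)(E_l)\,N(y\dot\theta_t,S_t)(E_l)\big\}^{1/2}\le2\mathrm e^{-y^2\lambda/8},\qquad i_t\le F_0\varphi^2+1/K.\tag{16}$$

Draw $t$ uniformly from $(0,\tau/2)$ and include it in $\mathcal U$. For $\sigma\in[0,1]$ use the marking scheme with
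$$q=q_t,\qquad g=q_{t+\sigma},\qquad p=Kn^{-1/3},\qquad r=2p.$$
Given $t$, the sample is i.i.d. from $q_{t+\sigma p}$. For large $n$, the variable $t+\sigma p$ has a density on $(0,\tau)$ bounded by $2/\tau$. By dominated convergence, the hypotheses and the first part of (4) hold at $q_{t+\sigma p}$ in probability, uniformly in $\sigma$. All $o_P(1)$ terms below are understood in this sense. Since $h(q_t,q_{t+\sigma p})\le p$, we have $\Pi_n(\mathcal B|X)\to1$. Also $mr^2\le5K^3$ with probability tending to one.

Put $\mu(f)=\int f\varphi/(1+t\varphi)$. Then
$$\int gf/q=1+\sigma\mu(f),\qquad\mu(q_{t+\sigma p})=\sigma p\,i_t,\qquad|\mu(f)-\mu(f')|\le h(f,f').$$
In particular $|\mu|\le r$ on $\mathcal B$. Define the $\mathcal U$-measurable exponential family
$$\mathrm dP_\sigma=\mathrm e^{m\sigma\mu-\kappa(\sigma)}\,\mathrm d\Lambda_q,\qquad\kappa(\sigma)=\log\int\mathrm e^{m\sigma\mu}\,\mathrm d\Lambda_q.$$
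Since $|m\log(1+\sigma\mu)-m\sigma\mu|\le mr^2$, we have $P_\sigma\le\mathrm e^{2mr^2}\Lambda_g$. Apply Lemma 1(i) with $B'=\mathcal B$ and $\beta'=1/2$. It gives a constant $A$, depending only on $K$, such that for $\mathcal U$-measurable $B$ and $\beta$,
$$\Pi_n(B|X)\le\beta+o_P(1)\quad\Longrightarrow\quad P_\sigma(B)\le A\beta+o_P(1).\tag{17}$$
Here $X$ is the sample generated with the given $\sigma$.

We use (17) twice. First, the set $\{|\mu-\sigma p\,i_t|>Mn^{-1/3}\}$ has posterior probability $o_P(1)$, and hence $P_\sigma$-probability $o_P(1)$. Since $\kappa'(\sigma)=m\int\mu\,\mathrm dP_\sigma$ and $|\mu|\le2p$,
$$\kappa'(1)-\kappa'(0)\le mp\,\{i_t+2M/K+o_P(1)\}.\tag{18}$$

Second, put
$$T_\sigma=\theta(q_{t+\sigma p})+\frac1n\sum_{i\text{ unmarked}}\psi_t(X_i),\qquad\Delta=\frac{y}{p\sqrt n}\to0.$$
Given $t$, the variables $\psi_{t+\sigma p}(X_i)-\psi_t(X_i)\mathbf 1\{i\text{ unmarked}\}$ are i.i.d. with mean zero and variance $o(1)$. So $\hat\theta_n=T_\sigma+o_P(n^{-1/2})$ by (4). Moreover $\sqrt n(T_{\sigma+\Delta}-T_\sigma)=y\dot\theta_t+o(1)$.

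Consider the sets $\{\sqrt n(\theta-T_\sigma)\in E_l\}$. Their posterior probabilities are $N(0,S_t)(E_l)+o_P(1)$ for the sample generated with $\sigma$. For the sample generated with $\sigma+\Delta$ they are $N(y\dot\theta_t,S_t)(E_l)+o_P(1)$. Passing to a partition can only increase an affinity. By (16) and (17), the affinity between $P_\sigma$ and $P_{\sigma+\Delta}$ is therefore at most $3A\mathrm e^{-y^2\lambda/8}$, with probability tending to one uniformly in $\sigma\le1-\Delta$.

The negative logarithm of this affinity is
$$\Gamma(\sigma)=\frac{\kappa(\sigma)+\kappa(\sigma+\Delta)}2-\kappa\Big(\sigma+\frac\Delta2\Big)=\frac12\int_0^\Delta\min(w,\Delta-w)\,\kappa''(\sigma+w)\,\mathrm dw\ \ge0.$$
By Fubini's theorem, the set of $\sigma$ at which the affinity bound fails has Lebesgue measure $o_P(1)$. Using $\kappa''\ge0$, we obtain
$$\frac{y^2\lambda}8-\log(3A)-o_P(1)\le\int_0^{1-\Delta}\Gamma(\sigma)\,\mathrm d\sigma\le\frac{\Delta^2}8\{\kappa'(1)-\kappa'(0)\}.$$
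Now $\Delta^2mp\to y^2$ in probability, so (16) and (18) give
$$\lambda-\frac{8\log(3A)}{y^2}\le F_0\varphi^2+\frac{2M+1}K.$$
The constant $A$ does not depend on $y$. Let $y\to\infty$ and then $K\to\infty$. □

The proofs of Theorems 2 and 3 are unchanged if the hypotheses hold only along a fixed subsequence of sample sizes. We can now prove the main result.

**Theorem 4.** *Assume A1)–A3), and let $\epsilon_n>0$ be any sequence.*

*(i) Let $\mathcal F$ be a set of regular densities in $\mathcal C^{1/2}$ containing at least one with $V\ne H$. There is an anchored prior which reproduces (2) and contracts with radius $\epsilon_n$ at every $f_0\in\mathcal F$ if and only if*
$$n^{1/4}\epsilon_n\to\infty.$$

*(ii) Let $\mathcal F$ be the set of all regular Lipschitz densities, and suppose that $H-V$ has a negative eigenvalue at one of them. There is a prior which reproduces (2) and contracts with radius $\epsilon_n$ at every $f_0\in\mathcal F$ if and only if*
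$$n^{1/3}\epsilon_n\to\infty.$$

*Both equivalences hold whether or not the prior is allowed to depend on $n$.*

*Proof.* Sufficiency, with a fixed prior, is Theorem 1. For necessity, note that by (4) any priors which reproduce (2) give $\sqrt n(\theta-\hat\theta_n)$ the posterior limit $N(0,H^{-1})$.

(i) If $n^{1/4}\epsilon_n$ is bounded along a subsequence, Theorem 2(i) gives $H^{-1}=H^{-1}VH^{-1}$ at every $f_0\in\mathcal F$. This contradicts the hypothesis.

(ii) Choose $f_0\in\mathcal F$ at which $H-V$ is not positive semidefinite. Then neither is $V^{-1}-H^{-1}$, so $w^TVH^{-1}Vw>w^TVw$ for some $w$. This says that (15) fails for $\varphi=w^T\dot\ell_{\theta_0}$ and $S_0=H^{-1}$. By uniform approximation it also fails for some polynomial $\varphi$ with $F_0\varphi=0$.

For small $t$ the densities $f_0(1+t\varphi)$ belong to $\mathcal F$, and their matrices $H$ depend continuously on $t$. By Theorem 3, $n^{1/3}\epsilon_n$ cannot be bounded along a subsequence. □

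For example, take the family $f_\theta(x)\propto\mathrm e^{-\theta x}$ used by De Blasi and Walker (2013), with $\Theta$ a compact interval. Here $f_{\theta_0}$ has the same mean as $f_0$, and $H$ and $V$ are their respective variances. Any smooth positive density with the mean of an interior $f_\theta$ and a larger variance verifies the conditions on $V$ and $H$ in both parts.

**Remark 2.** *The sign of $H-V$ matters in part (ii). Suppose that $H-V$ is positive definite at $f_0$. Take a prior on $f$ which is Hellinger consistent and gives $\sqrt n(\theta(f)-\hat\theta_n)$ the posterior limit $N(0,\Sigma)$. Define $\theta$ by adding to $\theta(f)$ a centered normal vector with covariance $(H^{-1}-\Sigma)/n$, and projecting on $\Theta$. The matrices are evaluated at $f$, and no noise is added where the difference is undefined or not positive definite. This sequence of priors reproduces (2) and leaves the posterior of $f$ unchanged. The barrier $n^{-1/3}$ is thus a cost of overconfidence.* □

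**Remark 3.** *Theorems 2 and 3 do not use the fact that $\mathrm e^{\ell_\theta}$ integrates to one. They hold when $-\ell_\theta$ is any loss satisfying A1), with $f_0$ regular for that loss and $V$ nonsingular. They therefore apply to the updates of Bissiri et al. (2016). For a learning rate $c$ the limiting covariance is $(cH)^{-1}$. Theorem 2 then requires $cV=H$. If the hypotheses of Theorem 3 hold for all polynomial directions, $H-cV$ must be positive semidefinite.* □

## 5 Conclusions

For smooth families on a compact interval, and regular sampling densities in $\mathcal C^{1/2}$, the formal posterior need not be abandoned in order to obtain (2) asymptotically together with a consistent estimate of the correction function. A single anchored prior does both.

There is nevertheless an exact price in the Hellinger metric. When $V\ne H$, no anchored prior can reproduce (2) and contract with radius $O(n^{-1/4})$. When (2) is overconfident, no prior at all can reproduce it with radius $O(n^{-1/3})$, even on the one-dimensional segment of densities used in the proof of Theorem 4. A modular update which is that accurate on the segment cannot merge there with any sequence of Bayesian posteriors.

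The priors of Section 3 show that the two thresholds cannot be improved, and are not intended for data analysis. We do not know whether the thresholds can be attained by priors on densities that are uniformly bounded away from zero and infinity.
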